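# Corruption Robust Episodic Reinforcement Learning When Only Policy Values Are Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular episodic reinforcement learning under unknown corruptions that are measured only by their effect on policy values. The adversary may replace the rewards and transitions in every episode, and is charged only the largest change $c_t$ in the value of a policy. Existing corruption bounds can be linear in the number of episodes $T$ even when every $c_t$ is zero. We show that, up to polynomial factors in the size of the MDP, the price of such corruptions is
$$K=\min_{\tau\ge0}\big(\tau T+\#\{t:c_t>\tau\}\big).$$
A polynomial-time algorithm attains regret $\tilde O(\sqrt T+K)$ without knowing the corruptions. A matching lower bound holds for every profile of corruption magnitudes, unless $T$ is exponential in the horizon. If the adversary sees the chosen policy, regret can remain linear for superpolynomially many episodes at zero corruption. We also obtain optimal dynamic regret rates when non-stationarity is measured through policy values alone.

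## 1 Introduction

In episodic reinforcement learning (RL), a learner repeatedly runs a policy in an unknown Markov decision process (MDP) and is judged by the values of the policies it chooses. In the corrupted version of the problem, an adversary may substitute another MDP in any episode. What can be guaranteed depends on how these substitutions are counted.

Lykouris et al. (2021) count the corrupted episodes, and this count multiplies $\sqrt T$ in their regret bound. Chen, Du and Jamieson (2021) sought bounds that are additive and that reflect the magnitude of the corruptions. They treat each policy as an arm in the bandit algorithm of Gupta et al. (2019). To avoid paying for exponentially many arms, they share transition samples between policies. Their bound is quadratic in the total transition and reward corruptions $C^p$ and $C^r$. Wei, Dann and Zimmert (2022) obtained linear dependence, with regret $\tilde O(\min\{\sqrt T,1/\Delta\}+C^p+C^r)$ for policy gap $\Delta$.

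Sharing samples changes the meaning of corruption. In the bandit whose arms are policies, the corruption of episode $t$ is
$$c_t=\max_\pi|V_t^\pi-V^\pi|,$$
where $V_t^\pi$ and $V^\pi$ are the corrupted and nominal values. The RL bounds instead charge for changes to the model, which Wei et al. note can be strictly larger. In fact, the model can change by a constant in every episode while $c_t=0$. Since arbitrary adversarial transitions are exponentially hard, it is not evident that stable values permit efficient learning at all. We show that they do, and we determine the cost of perturbing them.

**Contributions:** Polynomial factors in the numbers of states, actions and steps are omitted here.

- We give a polynomial-time algorithm with regret $\tilde O(\sqrt T+K)$. It simultaneously achieves $\tilde O((1+C^V)/\Delta)$, where $C^V=\sum_tc_t$, and the bound of Wei et al. above (Theorem 1).
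- We prove a lower bound $\Omega(K/\log T)$ for every profile of magnitudes (Theorem 2). In terms of $C^V$ alone, the optimal rate is therefore $\sqrt{T(1+C^V)}$. The bandit rate $\sqrt T+C^V$ requires a factor exponential in the horizon.
- We show that an adversary who sees the chosen policy defeats every learner without changing any value (Theorem 3).
- We obtain the optimal bandit rates for dynamic regret, counting only switches and drift of policy values (Corollary 3).

**Related Work:** Jin et al. (2023) allow adversarial losses but still pay for $C^p$. With unrestricted transitions, regret is exponential in the horizon (Tian et al., 2021). Schlisselberg et al. (2026) obtain bounds exponential in the number of adversarial steps; here every step may be adversarial. Wei and Luo (2021) define non-stationarity relative to policy values, but their MDP results use the larger variation of the model. Grimm et al. (2020) study a notion of value equivalence for model learning that requires matching Bellman updates. We require agreement only of values at the start state.

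Several of our tools come from earlier work. Spreading exploration thinly over time is due to Lykouris et al. (2018) and Gupta et al. (2019). Our sub-algorithm uses backward policy search (Bagnell et al., 2003) to build a policy cover, as in Misra et al. (2020). It then eliminates actions by reachability-weighted gaps, as in Wagenmaker et al. (2022). Keeping a default action unless a change is clearly better is familiar from safe policy improvement (Laroche et al., 2019). Here that rule replaces the truncation arguments of Mhammedi et al. (2023). Theorem 2 adapts the latent-MDP construction of Kwon et al. (2021).

**Structure of the paper:** Section 2 defines the setting. Section 3 presents the meta-algorithm and the main results, and Section 4 presents the sub-algorithm. Complete proofs are in the appendices.

## 2 Preliminaries

**Episodic reinforcement learning.** An MDP has $S$ states, an action set $\mathcal A$ of size $A$, horizon $H$ and a fixed start state. Transitions and rewards may depend on the step. A *node* is a pair $x=(s,h)$ with step $h(x)=h$, and there are $n=SH$ nodes. Rewards are nonnegative, and the total reward from any node onward is at most $1$.

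Let $\Pi$ be the set of maps from nodes to actions. In an MDP $M$, write $V_M^\pi$ for the value at the start, $Q_M^\pi(x,a)$ for the action value, and $d_M^\pi(x)$ for the probability of visiting $x$.

**Episodic RL with corruption.** There is an unknown nominal MDP, whose quantities carry no subscript. In episode $t$ the learner chooses $\pi_t\in\Pi$, possibly at random, runs it in an MDP $M_t$, and observes the trajectory and rewards. We abbreviate $V_{M_t}$ to $V_t$.

In the terminology of Chen et al., a *non-cheated* adversary chooses $M_t$ knowing the algorithm and the past. A *cheated* adversary also sees $\pi_t$. The quantities $c_t$, $C^V$ and $K$ are defined above. The ratio $K/T$ is a version of the Ky Fan distance, which metrizes convergence in probability. We have
$$C^V\le K\le\min\Big\{\#\{t:c_t>0\},\ T\max_tc_t,\ 2\sqrt{TC^V}\Big\}.$$

The following two examples have $H=2$ and $c_t=0$ throughout.

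*Example 1.* Action 1 leads to a state paying $0.9$. Action 2 pays $0.1$ immediately and leads to a state paying nothing. In each episode, the adversary swaps the names of these two states with probability $1/2$. In the averaged model both actions have the same next-state distribution, so planning selects the wrong action.

*Example 2.* With probability $p$, the first step leads to a node whose two actions have Bernoulli rewards with means $1/2\pm1/4$. Otherwise it leads to a node with mean reward $1/2$. The adversary sends the learner to the first node with probability one and changes its means to $1/2\pm p/4$. Visiting probabilities, action values and action gaps all change.

**Regret.** Fix a policy $\pi^*$ that is optimal from every node of the nominal MDP, with values $V^*$ and $Q^*$. Put $\Delta_\pi=V^*-V^\pi$ and $\mathrm{Reg}_t=\sum_{i\le t}\Delta_{\pi_i}$. The policy gap $\Delta$ is the smallest positive $\Delta_\pi$, or $1$ if there is none. Write $\mathrm{clip}(z)=z\mathbf 1\{z\ge\Delta\}$.

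**A measure covering values and models.** Set $\Lambda=840n^4$. Call an MDP $M$ *$\tau$-faithful* if, for some real $\kappa$,
$$|V_M^\pi-\kappa-V^\pi|\le\tau+\frac{\Delta_\pi}{16\Lambda}\qquad\text{for all }\pi\in\Pi.$$
This allows common shifts of all values, as well as gap-proportional errors like those studied by Liu et al. (2024). Define
$$\mathrm{dist}(M,M')=\max_{\pi,x}\max\big\{|V_M^\pi-V_{M'}^\pi|,\ |d_M^\pi(x)-d_{M'}^\pi(x)|\big\}\le1,$$
$$C_t(\tau)=\sum_{i\le t}\ \inf_{M\ \tau\text{-faithful}}\mathrm{dist}(M_i,M).$$
Then
$$C_T(\tau)\le\#\{t:c_t>\tau\},\qquad C_T(0)\le C^p+C^r.\tag{1}$$
Here $C^p$ and $C^r$ sum, over episodes and steps, the largest $\ell_1$ change of a transition and the largest change of a mean reward. The first inequality holds because $M_t$ is $c_t$-faithful. The second is the simulation lemma, with the nominal MDP as $M$.

**Other Conventions and Notations.** Given nonempty action sets $\mathcal B(x)$, let $\Pi(\mathcal B)$ contain the policies with $\pi(x)\in\mathcal B(x)$ at every node. The spliced policy $[\rho,x,a,\sigma]$ follows $\rho$ before step $h(x)$, plays $a$ at $x$, and follows $\sigma$ everywhere else. In every MDP,
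$$V^{[\rho,x,a,\sigma]}-V^{[\rho,x,a',\sigma]}=d^\rho(x)\big(Q^\sigma(x,a)-Q^\sigma(x,a')\big),\tag{2}$$
$$V^\pi-V^\sigma=\sum_xd^\pi(x)\big(Q^\sigma(x,\pi(x))-Q^\sigma(x,\sigma(x))\big).\tag{3}$$
Identity (3) is the performance difference lemma (Kakade and Langford, 2002), and (2) is a special case.

## 3 Main Algorithms and Results

### 3.1 The Algorithm and the Result for Non-cheated Adversary

The sub-algorithm PruneAll of Section 4 shrinks a collection of action sets. It obtains data by submitting *batches*, which are lists of policies. For each listed policy it receives estimates of the value and the visiting probabilities.

The meta-algorithm repeats the whole elimination from scratch in every epoch, so that early mistakes do not persist. Each batch is spread over a long window. The remaining episodes of the window are used for an incumbent policy.

For confidence level $\delta$, set
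$$q=2SnA,\qquad \iota=\ln\frac{2Tq(n+2)}{\delta},\qquad \eta_j=\frac{2^{-j}}{2\Lambda},\qquad r_j=4^j\lceil40\Lambda^2\iota\rceil.$$

> **Algorithm 1: Relearn-RL**
>
> Start with any incumbent $\hat\pi$. For epochs $m=1,2,\dots$:
> 1. Set $N_m=qr_{m-1}$, and $\mathcal B_0(x)=\mathcal A$ for all $x$.
> 2. For levels $j=0,\dots,m-1$, compute $\mathcal B_{j+1}=\text{PruneAll}(\mathcal B_j,\eta_j)$. Answer each batch $\mathcal L$ by $\text{Sample}(\mathcal L,r_j,N_m)$. Pad each call with empty batches so that it uses exactly $3H^2$ batches.
> 3. Replace $\hat\pi$ by any policy in $\Pi(\mathcal B_m)$.

> **Algorithm 2: Sample$(\mathcal L,r,N)$**
> 1. In each of the next $N$ episodes, draw at most one member of $\mathcal L$, each with probability $r/N$, and play it. If none is drawn, play $\hat\pi$.
> 2. Return $\hat v(\pi)$, the total reward of the episodes in which $\pi$ was drawn, divided by $r$.
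> 3. Return $\hat d(\pi,y)$, the number of those episodes that visited $y$, divided by $r$.

**Theorem 1.** *Let $G=3H^2qr_0=O(n^{10}HA\iota)$ and $\ell=1+\log_2T$. Algorithm 1 runs in polynomial time. Against any non-cheated adversary, with probability at least $1-\delta$, simultaneously for all $t\le T$ and $\tau\ge0$,*
$$\mathrm{Reg}_t\le12\ell\min\Big\{\sqrt{Gt},\frac G\Delta\Big\}+432\,\ell H^2\Lambda\,C_t(\tau)+t\cdot\mathrm{clip}(32\Lambda\tau).$$

We apply (1) with three choices of $\tau$: the minimizer defining $K$, then $\Delta/(64\Lambda)$, then $0$. For the second choice we also use $\#\{t:c_t>\tau\}\le C^V/\tau$.

**Corollary 1.** *With probability at least $1-\delta$, up to a factor $\mathrm{poly}(S,A,H,\log(T/\delta))$, the regret is at most*
$$\min\Big\{\sqrt T+K,\quad\frac{1+C^V}{\Delta},\quad\min\Big\{\sqrt T,\frac1\Delta\Big\}+C^p+C^r\Big\}.$$

Since $C^V\le K$, the first bound also holds for regret against the best policy of each episode.

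The policy gap cannot be replaced by action gaps in this setting. In Example 2 the only nonzero nominal action gap is $1/2$, yet the learner faces a two-armed bandit with gap $p/2$. Taking $p=T^{-1/2}$ forces regret $\Omega(\sqrt T)$.

### 3.2 The Lower Bound for Non-cheated Adversary

A *profile* is a vector $\mathbf c\in[0,1]^T$, and $K(\mathbf c)$ is the value of $K$ computed from its entries. An adversary *respects* $\mathbf c$ if its corruptions are always bounded entrywise by some reordering of $\mathbf c$.

**Theorem 2.** *Let $S=2$, $A\ge2$, $L=\lceil\log_A(4T)\rceil$ and $H\ge L+2$. For every profile $\mathbf c$ and every learner, even one that knows $\mathbf c$, there are a nominal MDP and an oblivious randomized adversary respecting $\mathbf c$ such that*
$$\Pr\Big[\mathrm{Reg}_T\ge\frac{K(\mathbf c)}{8L}\Big]\ge\frac12.$$

Combine this with Corollary 1 and the usual $\Omega(\sqrt T)$ bandit lower bound. In this range of $H$, the minimax regret for every profile is $\sqrt T+K(\mathbf c)$, up to factors polynomial in $S,A,H$ and $\log T$.

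Some restriction on $T$ is necessary. Running EXP3 (Auer et al., 2002) on $\Pi$ gives expected regret $O(\sqrt{T|\Pi|\log|\Pi|})+2\mathbb E C^V$.

**Corollary 2.** *In the setting of Theorem 2, for any $1\le C\le T$, an adversary with $C^V\le C$ can force regret $\sqrt{CT}/(16L)$ with probability at least $1/2$. On the same event, the regret is at least $C/(256L^2\Delta)$.*

Take $A=2$, $H=L+2$ and $C=\sqrt T$. Any guarantee of the form $F\cdot(\sqrt T+C^V)$ must then have $F\ge T^{1/4}/(32L)=2^{\Omega(H)}$.

### 3.3 The Result for Cheated Adversary

When corruption is measured on the model, Chen et al. obtain $\tilde O(\sqrt T+(C^p+C^r)^2)$ against a cheated adversary. No analogue with polynomial factors holds for values.

**Theorem 3.** *Let $k\ge2$ be an integer, $S=2$, $H=k^2+1$, $A=8k$ and $T\le e^k/4$. For every learner there are a nominal MDP and a cheated adversary with $c_t=0$ for all $t$ such that $\Pr[\mathrm{Reg}_T\ge T/9]\ge1/2$.*

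### 3.4 The Result for Non-stationary Environments

Let $M_1,\dots,M_T$ be fixed in advance. Put $\nu_t=\max_\pi|V_{t+1}^\pi-V_t^\pi|$, $D=\sum_{t<T}\nu_t$ and $\Gamma=1+\#\{t:\nu_t>0\}$.

**Corollary 3.** *A polynomial-time algorithm that knows neither $D$ nor $\Gamma$ achieves, with high probability,*
$$\sum_t\big(\max_\pi V_t^\pi-V_t^{\pi_t}\big)\le\mathrm{poly}(S,A,H,\log T)\cdot\min\big\{\sqrt{\Gamma T},\ D^{1/3}T^{2/3}+\sqrt T\big\}.$$

These rates are optimal already for bandits; see Wei and Luo (2021).

### 3.5 Analysis Sketch for Theorem 1

**Step 1:** All policies in a batch are sampled over the same window. Their estimates therefore concern the same average of environments.

**Step 2:** That average need not be an MDP. Nevertheless, its visiting probabilities are approximately proportional to the nominal ones at every node where the choice of action matters (Theorem 4). This is enough for PruneAll (Theorem 5).

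**Step 3:** In each epoch, elimination succeeds until the target accuracy falls below a polynomial multiple of the epoch's corruption rate. Later levels stay inside the last correct action sets. Their regret is therefore controlled by that same rate.

## 4 The Sub-algorithm and the Results

Fix action sets $\mathcal B$. For a node $y$, define
$$\omega_y=\max\big\{Q^\sigma(y,a)-Q^\sigma(y,a'):\sigma\in\Pi(\mathcal B),\ a,a'\in\mathcal B(y)\big\},\qquad\psi_y(\pi)=\omega_yd^\pi(y).$$
We call $\psi_y(\pi)$ the *stake* at $y$. By (2), it is a difference of two policy values. Hence it is stable even when neither of its factors is.

**Definition.** The answers to a batch are *$\eta$-accurate* if there are a real $\kappa$ and numbers $b_y\ge0$ such that, for every listed $\pi$ and every $y$,
$$|\hat v(\pi)-\kappa-V^\pi|\le\eta,\qquad|b_y\hat d(\pi,y)-\psi_y(\pi)|\le\eta.$$
The numbers $\kappa$ and $b_y$ are unknown and may change between batches.

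### 4.1 Algorithms

At a node of small stake, $b_y$ may be zero and the visit counts may be meaningless. The learner is not told which nodes these are. They may also carry most of the probability mass, so the analysis cannot simply discard them.

We use two devices. First, an *anchor* policy is measured again in every batch to calibrate the unknown scale. Second, the search leaves a default action only for an improvement that is significant relative to the anchor. This prevents errors from compounding across steps.

> **Algorithm 3: PruneAll$(\mathcal B,\eta)$**
> 1. Fix a default policy $\pi^0\in\Pi(\mathcal B)$.
> 2. For $h=1,\dots,H$, compute $\rho_y=\text{Reach}(y)$ for all $y$ at step $h$. Run these $S$ calls in parallel, merging their batches.
> 3. Set $\sigma=\pi^0$. For $h=H,\dots,1$:
>    - Query $[\rho_x,x,a,\sigma]$ for all $x$ at step $h$ and $a\in\mathcal B(x)$. Call the value estimates $\hat v_{x,a}$.
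>    - For each such $x$, set $\sigma(x)\in\arg\max_a\hat v_{x,a}$ and $\mathcal B'(x)=\{a\in\mathcal B(x):\hat v_{x,a}\ge\hat v_{x,\sigma(x)}-200n^3\eta\}$.
> 4. Return $\mathcal B'$.

> **Algorithm 4: Reach$(y)$**
> 1. Query $\pi^0$ and all $[\rho_x,x,a,\pi^0]$ with $h(x)<h(y)$ and $a\in\mathcal B(x)$. Let the anchor $\mu$ maximize $\hat d(\cdot,y)$ among them.
> 2. Set $\sigma=\pi^0$. For $h=h(y)-1,\dots,1$:
>    - Query $\mu$ and all $[\rho_x,x,a,\sigma]$ with $x$ at step $h$ and $a\in\mathcal B(x)$. Write $\hat d_{x,a}=\hat d([\rho_x,x,a,\sigma],y)$.
>    - For each such $x$, set $\sigma(x)\in\arg\max_a\hat d_{x,a}$ if $\max_a\hat d_{x,a}-\hat d_{x,\pi^0(x)}>\hat d(\mu,y)/(8n)$.
> 3. Query $\mu$ and $\sigma$. Return the one with larger $\hat d(\cdot,y)$.

### 4.2 Results and Sketch Analysis

**Theorem 4 (Stable values give proportional visits).** *Suppose MDPs $M'_1,\dots,M'_N$ and reals $\kappa_i$ satisfy $|V_{M'_i}^\pi-\kappa_i-V^\pi|\le\xi$ for all $\pi\in\Pi(\mathcal B)$. Then for every node $y$ there is $b_y\in[0,1]$ such that*
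$$\Big|\frac{b_y}N\sum_id_{M'_i}^\pi(y)-\psi_y(\pi)\Big|\le2\xi\qquad\text{for all }\pi\in\Pi(\mathcal B).$$

**Theorem 5 (Pruning correctness).** *Whatever answers it receives, PruneAll submits at most $3H^2$ batches of at most $q$ policies, all in $\Pi(\mathcal B)$, and returns nonempty sets $\mathcal B'(x)\subseteq\mathcal B(x)$. If $\pi^*\in\Pi(\mathcal B)$ and all answers are $\eta$-accurate, then $\pi^*\in\Pi(\mathcal B')$ and $\Delta_\pi\le\Lambda\eta$ for every $\pi\in\Pi(\mathcal B')$.*

**Proof Sketch:** Theorem 4 follows by applying (2) in each MDP and taking a harmonic mean of the resulting scales. For Theorem 5, the analysis freezes nodes of small stake to the default action, which changes every value only slightly. Reach never does worse than the default at a frozen node. It therefore covers every unfrozen node within a factor of two, which suffices for backward elimination. Details are in Appendix D.

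## 5 Discussion

Stable policy values suffice for efficient tabular RL against a non-cheated adversary. The price of perturbing them combines a magnitude with a count, through $K$.

Our bounds are tight only up to polynomial factors. These factors are much larger than those of Wei et al. (2022), whose bound remains preferable when the model itself is nearly uncorrupted. We leave open the optimal dependence on $S$, $A$ and $H$, and the extension to function approximation.

## A Organization of Appendix

Appendix B derives Theorem 1 from Theorems 4 and 5. Appendix C proves the lower bounds. Appendix D proves Theorems 4 and 5, and Appendix E proves Corollary 3.

## B Regret Analysis for Theorem 1

### B.1 Notations

Epoch $m$ has length $T_m=3H^2mN_m=mG4^{m-1}$, so at most $\ell$ epochs begin. The sampling probabilities are valid because $qr_j\le N_m$ for $j<m$.

Fix $t\le T$, $\tau\ge0$ and any $\tau$-faithful MDPs $M'_1,\dots,M'_t$. Let $E_m$ be the sum of $\mathrm{dist}(M_i,M'_i)$ over episodes $i\le t$ in epoch $m$, and put
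$$u_m=8\Lambda\,(2\tau+E_m/N_m).$$
The event below does not involve these choices, so they may be made after the run.

### B.2 High Probability Events

Consider a window of level $j$ in epoch $m$, and a listed policy $\pi$. Let $Z_i\in[0,1]$ be one of $n+2$ statistics of episode $i$: its total reward, the indicator of visiting a given node, or the constant $1$. Define
$$X_i=\mathbf 1\{\pi\text{ is drawn in episode }i\}\,Z_i-\frac{r_j}{N_m}\,\mathbb E_{M_i}^\pi[Z_i].$$
Let $\mathcal E$ be the event that, for all such choices, every partial sum of the $X_i$ from the start of the window has absolute value at most $r_j\eta_j/2$.

**Lemma 1.** $\Pr[\mathcal E]\ge1-\delta$.

*Proof.* The list is fixed when the window starts, and $M_i$ is chosen before the draw. Thus the $X_i$ are martingale differences with $|X_i|\le1$ and total conditional variance at most $r_j$.

By Freedman's inequality, some partial sum exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2r_j+2z/3))$. For $z=r_j\eta_j/2$, this is at most $2\exp(-r_j\eta_j^2/10)\le2e^{-\iota}$. A union bound over at most $Tq(n+2)$ choices finishes the proof. ∎

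Assume $\mathcal E$ from now on. Each listed policy is drawn at most $2r_j$ times in its window. In a completed window, every estimate is within $\eta_j/2$ of the window average of its target under the MDPs $M_i$.

### B.3 Auxiliary Lemma

**Lemma 2.** *If $\mathcal B_j$ has been constructed in epoch $m$ by time $t$, then every $\pi\in\Pi(\mathcal B_j)$ satisfies $\Delta_\pi\le\max\{2^{-j},u_m\}$.*

*Proof.* Call level $j$ *good* if $\Pi(\mathcal B_j)$ contains $\pi^*$ and all its policies have gap at most $2^{-j}$. Level $0$ is good.

Suppose level $j$ is good and $2^{-j}\ge u_m$. In each completed window of this level, the MDPs $M'_i$ satisfy the hypothesis of Theorem 4 with
$$\xi=\tau+\frac{2^{-j}}{16\Lambda}=\tau+\frac{\eta_j}8.$$
Use the numbers $b_y\le1$ from that theorem, and let $\kappa$ be the average of the $\kappa_i$. Passing from $M'_i$ to $M_i$ changes each window average by at most $E_m/N_m$. Both errors in the definition of accuracy are therefore at most
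$$2\xi+\frac{E_m}{N_m}+\frac{\eta_j}2=\frac{u_m}{8\Lambda}+\frac{3\eta_j}4\le\eta_j.$$
Since $\Lambda\eta_j=2^{-j-1}$, Theorem 5 shows that level $j+1$ is good once it is constructed.

Hence each constructed level $j$ is either good or preceded by a good level $j'$ with $2^{-j'}<u_m$. In the second case, $\Pi(\mathcal B_j)\subseteq\Pi(\mathcal B_{j'})$ gives the claim. ∎

### B.4 Proof for Main Theorem

Every gap is zero or at least $\Delta$, and $u_m\le\max\{32\Lambda\tau,16\Lambda E_m/N_m\}$. By Lemma 2, a policy of level $j$ in epoch $m$ satisfies
$$\Delta_\pi\le\mathrm{clip}(2^{-j})+\mathrm{clip}(32\Lambda\tau)+16\Lambda E_m/N_m.\tag{4}$$
Listed policies of level $j$ are drawn at most $3H^2q\cdot2r_j=2G4^j$ times per epoch. The incumbent of epoch $m\ge2$ belongs to level $m-1$ of epoch $m-1$, and is played at most $T_m$ times. The first incumbent has gap at most $1=\mathrm{clip}(1)$.

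Let $\bar m$ be the epoch containing $t$. If $\bar m=1$, then $t\le G$, so $\mathrm{Reg}_t\le t\le\min\{\sqrt{Gt},G/\Delta\}$. Otherwise $t\ge G4^{\bar m-2}$, and we sum the three terms of (4) over episodes.

The first term contributes at most
$$3\ell G\sum_{j<\bar m}4^j\,\mathrm{clip}(2^{-j})\le6\ell G\min\{2^{\bar m-1},1/\Delta\}\le12\ell\min\{\sqrt{Gt},G/\Delta\}.$$

The second term contributes at most $t\cdot\mathrm{clip}(32\Lambda\tau)$.

The third term for epoch $m$ is charged in at most $T_m+T_{m+1}=3H^2(5m+4)N_m\le27\ell H^2N_m$ episodes. It contributes at most $432\ell H^2\Lambda\sum_mE_m$ in total.

Taking the infimum over $M'_1,\dots,M'_t$ proves the bound. The algorithm only forms polynomially long lists and compares sample averages, so it runs in polynomial time. ∎

## C Lower Bounds

Both constructions have two states, *in* and *out*. Episodes start at *in*, and *out* is absorbing with zero reward. Certain steps are called *gates*. The *word* of a policy lists its actions at *in* at these steps. Giving *in* a different name at each step makes the MDPs stationary, with $H+1$ states.

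### C.1 Proof for Theorem 2

Write $K=K(\mathbf c)\le T$, and assume $K>0$. Taking $\tau=K/(2T)$ in the definition of $K$ shows that at least $k=\lceil K/2\rceil$ entries of $\mathbf c$ exceed $K/(2T)$. Set
$$f=\frac K{8T},\qquad w=\frac f{L(1-f)}\in\Big[\frac K{8LT},\frac K{7T}\Big].$$

**Construction.** For a key $u\in\mathcal A^L$, define MDPs $M^{u,0},\dots,M^{u,L}$. The first step stays *in* with probability $w$ in $M^{u,0}$, and with probability one in the others.

The next $L$ steps are gates. At gate $g$ of $M^{u,i}$, action $a$ stays *in* exactly when one of the following holds:

- $i>g$;
- $i=g$ and $a\ne u_g$;
- $i<g$ and $a=u_g$.

At step $L+2$, state *in* pays $1$ if $i=0$, and in every case moves to *out*. All other rewards are zero.

The nominal MDP is $M^{u,0}$. A policy has value $w$ if its word is $u$, and value zero otherwise, so $\Delta=w$. In each *decoy* $M^{u,i}$ with $i\ge1$, all values are zero. A decoy therefore has corruption $w$.

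Consider first an adversary that, independently in each episode, chooses each decoy with probability $f/L$ and otherwise uses the nominal MDP.

**Observations hide the key.** For each $i\in\{0,\dots,L\}$, the probability of using index $i$ and reaching gate 1 is $f/L$.

Fix a word. We claim that the indices surviving the first $g$ gates are $g+1,\dots,L$, together with exactly one index at most $g$. This holds for $g=0$. At gate $g$, the surviving index below $g$ and the index $g$ obey opposite rules, so exactly one of them survives. All larger indices survive. This proves the claim.

Consequently, the trajectory exits at each gate with probability $f/L$, and passes all gates with probability $f/L$. These probabilities depend on neither the word nor the key. The reward is zero unless the word is $u$.

Let the *null environment* have this law of states and zero rewards. The real and null interactions can be coupled until the learner first chooses the word $u$. If $u$ is uniformly random, it is independent of the null interaction, so this choice occurs with probability at most $T/A^L\le1/4$. Fix a key for which the probability is at most $1/4$.

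**Enforcing the profile.** Stop corrupting after $k$ decoys. Since $w<K/(2T)$, the modified adversary respects $\mathbf c$. By Markov's inequality, it differs from the original with probability at most $fT/k\le1/4$. With probability at least $1/2$, the learner therefore never plays $u$, and
$$\mathrm{Reg}_T=wT\ge\frac K{8L}.\qquad∎$$

**Proof for Corollary 2.** Use the profile with $k'=\lceil\sqrt{CT}\rceil$ entries equal to $C/k'$ and all others zero. It has $K(\mathbf c)=\min\{k',TC/k'\}\ge\sqrt{CT}/2$, which gives the first claim. On the same event $\mathrm{Reg}_T=\Delta T$, so $\mathrm{Reg}_T=\mathrm{Reg}_T^2/(\Delta T)\ge C/(256L^2\Delta)$. ∎

### C.2 Proof for Theorem 3

Let $\lambda=1-1/k$, and let the first $k^2$ steps be gates. For a key $u\in\mathcal A^{k^2}$ and a set $J$ of at most $k$ gates, define $M^{u,J}$ as follows. At gate $g$, action $a$ stays *in* with probability
$$\lambda^{\mathbf 1\{a\ne u_g\}+\mathbf 1\{g\in J\}}.$$
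The only reward is $\lambda^{k-|J|}\le1$, paid at *in* at the last step.

A word that differs from $u$ in $z$ positions has value $\lambda^{k+z}$, whatever $J$ is. Take $M^{u,\emptyset}$ as the nominal MDP. Then every $M^{u,J}$ has zero corruption.

After seeing $\pi_t$, the adversary lets $J$ be the set of gates where its word matches $u$. If there are more than $k$ matches, it takes $J=\emptyset$. With at most $k$ matches, the learner survives each gate with probability exactly $\lambda$.

Let the null environment have survival probability $\lambda$ at each gate and zero rewards. The two interactions can be coupled until some word has more than $k$ matches or some trajectory passes all gates.

Choose $u$ uniformly. In each episode of the null interaction, the first event has probability at most
$$\binom{k^2}kA^{-k}\le(ek/A)^k\le e^{-k},$$
and the second has probability $\lambda^{k^2}\le e^{-k}$. For some key, neither event ever occurs with probability at least $1-2Te^{-k}\ge1/2$. In that case every chosen policy has gap at least
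$$\lambda^k-\lambda^{k^2}\ge\tfrac14-e^{-2}\ge\tfrac19.\qquad∎$$

## D Analysis for PruneAll Sub-algorithm

### D.1 Proof for Theorem 4

Let $(\sigma,a,a')$ attain $\omega_y$, and set $\beta_i=Q_{M'_i}^\sigma(y,a)-Q_{M'_i}^\sigma(y,a')\le1$. For $\pi\in\Pi(\mathcal B)$, both $[\pi,y,a,\sigma]$ and $[\pi,y,a',\sigma]$ belong to $\Pi(\mathcal B)$. Apply (2) to this pair in $M'_i$ and in the nominal MDP. The shift $\kappa_i$ cancels, and we obtain
$$|\beta_id_{M'_i}^\pi(y)-\psi_y(\pi)|\le2\xi.\tag{5}$$

If $\psi_y\le2\xi$ throughout $\Pi(\mathcal B)$, take $b_y=0$. Otherwise, (5) at a maximizer of $\psi_y$ shows that every $\beta_i$ is positive. Take $b_y=N/\sum_i\beta_i^{-1}\in(0,1]$. Then
$$\frac{b_y}N\sum_id_{M'_i}^\pi(y)=\sum_i\frac{\beta_i^{-1}}{\sum_{i'}\beta_{i'}^{-1}}\cdot\beta_id_{M'_i}^\pi(y).$$
By (5), this is a convex combination of numbers within $2\xi$ of $\psi_y(\pi)$. ∎

### D.2 Notations

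The calls to Reach at step $h$ use $h+1$ batches, each of size at most $S(nA+1)\le q$. The final pass uses $H$ batches of size at most $SA$. The total is $H(H+5)/2\le3H^2$ batches. All queried policies lie in $\Pi(\mathcal B)$, and $\sigma(x)\in\mathcal B'(x)$. This proves the first sentence of Theorem 5.

Assume now that $\pi^*\in\Pi(\mathcal B)$ and that all answers are $\eta$-accurate. Put $\zeta=40n^2\eta$.

Define a set $U$ of *frozen* nodes in increasing order of step. A node $y$ is frozen if $\psi_y(\pi)\le\zeta$ for every $\pi\in\Pi(\mathcal B)$ that agrees with $\pi^0$ on the frozen nodes of earlier steps. This set is used only in the analysis.

Let $\bar\Pi$ contain the policies in $\Pi(\mathcal B)$ that agree with $\pi^0$ on $U$. Since $\psi_y$ depends only on actions at earlier steps,
$$y\in U\iff\max_{\pi\in\bar\Pi}\psi_y(\pi)\le\zeta.$$
For $\pi\in\Pi(\mathcal B)$, let $\bar\pi\in\bar\Pi$ equal $\pi^0$ on $U$ and $\pi$ elsewhere. Applying (3) to $V^{\bar\pi}-V^\pi$ gives
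$$|V^{\bar\pi}-V^\pi|\le\sum_{x\in U}d^{\bar\pi}(x)\,\omega_x\le n\zeta.\tag{6}$$

### D.3 Main Lemmas

**Lemma 3 (Cover).** *For every $y\notin U$ and $\pi\in\bar\Pi$, we have $d^\pi(y)\le2d^{\rho_y}(y)$.*

*Proof.* We use induction on $h(y)$. Let $\pi$ maximize $\psi_y$ over $\bar\Pi$, and put $W=\psi_y(\pi)>\zeta$. Since $\omega_y>0$, it suffices to show $\psi_y(\rho_y)\ge W/2$.

The function $\psi_y$ is the value function for the reward that pays $\omega_y$ at $y$ and zero elsewhere. Let $F^\sigma(x,a)$ denote its action values. Identities (2) and (3) apply to this reward, and only nodes at steps before $h(y)$ contribute to (3).

*The anchor has large stake.* Let $z^*$ be the largest value of $\psi_y$ on the first list of Reach$(y)$. By (3),
$$W=\psi_y(\pi^0)+\sum_{x\notin U,\ h(x)<h(y)}d^\pi(x)\big(F^{\pi^0}(x,\pi(x))-F^{\pi^0}(x,\pi^0(x))\big).$$
By the induction hypothesis and (2), each positive summand is at most $2\psi_y([\rho_x,x,\pi(x),\pi^0])\le2z^*$. There are at most $n-1$ summands, so $W\le2nz^*$.

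A maximizer of $\hat d(\cdot,y)$ also maximizes $b_y\hat d(\cdot,y)$. Accuracy therefore gives
$$z:=\psi_y(\mu)\ge z^*-2\eta\ge(20n-2)\eta\ge(16n+1)\eta.\tag{7}$$

*The updates are safe and nearly greedy.* Consider the batch for step $h$, and let $b$ be its scale for $y$. Since $|b\hat d(\mu,y)-z|\le\eta$, inequality (7) implies $b>0$. It also shows that the scaled threshold $\theta=b\hat d(\mu,y)/(8n)$ satisfies
$$\theta\ge\frac{z-\eta}{8n}\ge2\eta,\qquad\theta+2\eta\le\frac{z+\eta}{8n}+\frac{z-\eta}{8n}=\frac z{4n}.$$

Let $\sigma$ be the policy at the end of the backward pass of Reach$(y)$. Its actions after step $h$ are already final when this batch is submitted. By (2) and accuracy, for $x$ at step $h$ and $a,a'\in\mathcal B(x)$,
$$\big|b(\hat d_{x,a}-\hat d_{x,a'})-d^{\rho_x}(x)\big(F^\sigma(x,a)-F^\sigma(x,a')\big)\big|\le2\eta.\tag{8}$$

If the algorithm changes the action at $x$, the scaled estimated improvement strictly exceeds $\theta\ge2\eta$. By (8), the true improvement is then positive. So whether or not the action changes,
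$$F^\sigma(x,\sigma(x))\ge F^\sigma(x,\pi^0(x)).\tag{9}$$
In both cases, $b(\hat d_{x,a}-\hat d_{x,\sigma(x)})\le\theta$ for every $a\in\mathcal B(x)$. Thus (8) also gives
$$d^{\rho_x}(x)\big(F^\sigma(x,a)-F^\sigma(x,\sigma(x))\big)\le\frac z{4n}.\tag{10}$$

*Conclusion.* Expand $W-\psi_y(\sigma)$ by (3). At a frozen node $\pi(x)=\pi^0(x)$, so the summand is nonpositive by (9). At any other node it is at most $z/(2n)$, by the induction hypothesis and (10). Hence
$$W\le\psi_y(\sigma)+\frac z2\le\frac32\max\{\psi_y(\sigma),\psi_y(\mu)\}.$$
The last batch then ensures $\psi_y(\rho_y)\ge2W/3-2\eta\ge W/2$, since $W>12\eta$. ∎

From now on, $\sigma$ denotes the final policy in line 3 of PruneAll.

**Lemma 4 (Continuation error).** *For all $\rho\in\Pi(\mathcal B)$, all nodes $x$ and all $a\in\mathcal B(x)$,*
$$0\le d^\rho(x)\big(Q^*(x,a)-Q^\sigma(x,a)\big)\le4n\zeta.$$

*Proof.* We first note that every $\pi\in\bar\Pi$ and every node $y$ satisfy
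$$d^\pi(y)\big(Q^\sigma(y,\pi(y))-Q^\sigma(y,\sigma(y))\big)\le\zeta.\tag{11}$$
If $y\in U$, the left side is at most $\psi_y(\pi)\le\zeta$. If $y\notin U$, the greedy choice, accuracy and (2) bound the same expression with $d^{\rho_y}(y)$ in place of $d^\pi(y)$ by $2\eta$. Lemma 3 then bounds the left side by $4\eta\le\zeta$.

Let $\pi_1=[\rho,x,a,\pi^*]$. Let $\pi_2$ follow $\pi_1$ through step $h(x)$ and $\sigma$ afterwards. Let $\pi_3$ follow $\bar\pi_1$ through step $h(x)$ and $\sigma$ afterwards. All three lie in $\Pi(\mathcal B)$, and:

- $V^{\pi_1}-V^{\bar\pi_1}\le n\zeta$ by (6);
- $V^{\bar\pi_1}-V^{\pi_3}\le n\zeta$ by (3) and (11), since only steps after $h(x)$ contribute;
- $V^{\pi_3}-V^{\pi_2}\le2n\zeta$ by (6), since $\bar\pi_2=\bar\pi_3$.

Adding these inequalities gives
$$4n\zeta\ge V^{\pi_1}-V^{\pi_2}=\sum_{y:\,h(y)=h(x)}d^\rho(y)\big(Q^*(y,\pi_1(y))-Q^\sigma(y,\pi_1(y))\big).$$
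Every summand is nonnegative, and the summand for $y=x$ is the quantity in the lemma. ∎

### D.4 Proof for Theorem 5

By (2), accuracy and Lemma 4, all $a,a'\in\mathcal B(x)$ satisfy
$$\big|\hat v_{x,a}-\hat v_{x,a'}-d^{\rho_x}(x)\big(Q^*(x,a)-Q^*(x,a')\big)\big|\le4n\zeta+2\eta\le5n\zeta.\tag{12}$$
The elimination threshold is $200n^3\eta=5n\zeta$. Taking $a=\sigma(x)$ and $a'=\pi^*(x)$ in (12) shows that $\pi^*(x)\in\mathcal B'(x)$.

Every $a\in\mathcal B'(x)$ has $\hat v_{x,\pi^*(x)}-\hat v_{x,a}\le5n\zeta$. By (12),
$$d^{\rho_x}(x)\big(Q^*(x,\pi^*(x))-Q^*(x,a)\big)\le10n\zeta.\tag{13}$$

Now let $\pi\in\Pi(\mathcal B')$. By (6) and (3),
$$\Delta_\pi\le n\zeta+\sum_xd^{\bar\pi}(x)\big(Q^*(x,\pi^*(x))-Q^*(x,\bar\pi(x))\big).$$
A frozen node contributes at most $\psi_x(\bar\pi)\le\zeta$, because $\pi^*\in\Pi(\mathcal B)$. At any other node $\bar\pi(x)\in\mathcal B'(x)$, so Lemma 3 and (13) bound its contribution by $20n\zeta$. Therefore
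$$\Delta_\pi\le21n^2\zeta=840n^4\eta=\Lambda\eta.\qquad∎$$

## E Proof for Corollary 3

We use the following case of Wei and Luo (2021, Assumption 1 and Theorem 2). Let $R_t$ be the total reward of episode $t$, let $V_t^*=\max_\pi V_t^\pi$, and let $\delta=1/\mathrm{poly}(T)$. Fix $\chi,\gamma\ge1$ and put $D_t=\sum_{i<t}\nu_i$.

Suppose a base algorithm outputs $\tilde f_t\in[0,1]$ before episode $t$, and for each $t$ satisfies, with probability at least $1-\delta/T$,
$$\tilde f_t\ge\min_{i\le t}V_i^*-\chi D_t,\qquad\sum_{i\le t}(\tilde f_i-R_i)\le\gamma\sqrt t+1+\chi D_t\,t.\tag{14}$$
Then their reduction MASTER guarantees, with high probability,
$$\sum_t(V_t^*-R_t)=\tilde O\Big(\min\big\{\gamma\sqrt{\Gamma T},\ \gamma^{2/3}(\chi D)^{1/3}T^{2/3}+\gamma\sqrt T\big\}\Big).$$

Run Algorithm 1 with confidence $\delta/(2T)$, and regard $M_1$ as the nominal MDP. Each of $M_1,\dots,M_t$ is $D_t$-faithful, so $C_i(D_t)=0$ for $i\le t$.

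Let $\bar R_i$ be the average of $R_1,\dots,R_i$, and set $\alpha=12\ell\sqrt G+\sqrt{2\ln(4T^2/\delta)}$. By Theorem 1 and Azuma's inequality, with probability at least $1-\delta/T$, all $i\le t$ satisfy
$$V_1^*-\frac\alpha{\sqrt i}-33\Lambda D_t\le\bar R_i\le V_1^*+\frac\alpha{\sqrt i}+D_t.$$

Define $\tilde f_1=1$ and $\tilde f_{i+1}=\min\{1,\bar R_i+\alpha/\sqrt i\}$. Then $\tilde f_t\ge V_1^*-33\Lambda D_t$. Moreover,
$$\sum_{i\le t}\tilde f_i\le1+t(V_1^*+D_t)+4\alpha\sqrt t,\qquad\sum_{i\le t}R_i\ge tV_1^*-\alpha\sqrt t-33\Lambda D_t\,t.$$
Thus (14) holds with $\gamma=5\alpha$ and $\chi=34\Lambda$. A final application of Azuma's inequality replaces $R_t$ by $V_t^{\pi_t}$. MASTER only schedules polynomially many copies of its base algorithm and compares averages, so the running time remains polynomial. ∎
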